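# Exact simulation of the Fleming–Viot process with general mutation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exact simulation from the transition function of the Fleming–Viot process has relied on parent-independent mutation, the reversible case. We show that it can be done using only a simulator for mutation along a single lineage. Take finitely many bounded test functions whose increments under mutation over time $s$ have mean and mean square $O(s)$, with a known constant. Our algorithm returns their population averages at one fixed time, with exactly the right joint law, provided their covariance matrix in the population is almost surely nonsingular. Its expected cost is finite if the smallest eigenvalue of that matrix has a negative moment of sufficiently high order. This is the case for Fourier coefficients under Brownian or stable mutation. For finitely many alleles with arbitrary positive mutation rates, we obtain almost sure termination. The results extend to selection with a polynomial potential and, given a sampler for the invariant law of mutation, to neutral equilibrium. Finally, an algorithm that sees mutation only through samples cannot dispense with nondegeneracy, and cannot have finite expected cost under nondegeneracy alone.

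## 1. Introduction

The process of Fleming and Viot (1979) is the standard diffusion model for a large population with a general space of genetic types. Its state $X_t$ is a probability measure on a locally compact separable metric space $E$. Types mutate according to a Feller transition function $(P_s)$ with generator $\mathcal A$. Writing $\langle h,\nu\rangle=\int h\,d\nu$, the neutral process satisfies
$$
d\langle h,X_t\rangle=\langle \mathcal Ah,X_t\rangle\,dt+dM_t^h,\qquad d[M^h]_t=\operatorname{Var}_{X_t}(h)\,dt,\qquad X_0=\mu. \tag{1}
$$
For finite $E$ this is the Wright–Fisher diffusion. For Brownian mutation on the line, $X_t$ has a density that solves a stochastic heat equation with square-root noise (Konno and Shiga, 1988).

When mutation is parent-independent, the law of $X_t$ is a mixture of Dirichlet processes (Ethier and Griffiths, 1993). Jenkins and Spanò (2017) turned this mixture into an exact algorithm, and left open the case of mutation operators for which the process is not reversible. Among irreducible operators, this is every other case (Li, Shiga and Yao, 1999). No comparable expansion is available for them. Nor can one generally use rejection from reversible paths, because changing the mutation operator can make the path laws singular (Jenkins, 2024).

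In this paper we simulate exactly the vector
$$
Y=\langle f,X_t\rangle,\qquad f:E\to\mathbb R^d \text{ measurable}.
$$
The algorithm accesses the model only by drawing from $\mu$ and $P_s(x,\cdot)$ and by evaluating $f$. Our standing assumption is the following.

**(M)** $|f|\le1$, and for a known $\kappa$ and all $x$ and $s$,
$$
\Big|\int [f(y)-f(x)]P_s(x,dy)\Big|\le\kappa s,\qquad \int|f(y)-f(x)|^2P_s(x,dy)\le\kappa s .
$$

After scaling, (M) holds whenever the coordinates of $f$ and their squares lie in the domain of $\mathcal A$. Let $\gamma$ be the smallest eigenvalue of $\operatorname{Cov}_{X_t}(f)$. Under (M) we prove:

1. If $\gamma>0$ almost surely, then $Y$ can be simulated exactly in almost surely finite time (Theorem 1).
2. If $\mathbb E\gamma^{-16(d+4)}<\infty$, the expected cost is finite (Theorem 2). This covers any finite set of Fourier coefficients under Brownian or isotropic stable mutation, in any dimension (Proposition 4).
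3. Both statements persist under selection whose potential is a polynomial in $\langle f,X\rangle$, provided $\mathcal Af$ is bounded and can be evaluated (Theorem 3).

The approach is to grow the genealogy of the population from its root. Given a large enough set of ancestors whose types are well spread, $Y$ is nearly Gaussian. We separate its conditional law into a smooth part and two exceptional parts. The smooth part is sampled through an unbiased estimator of its Fourier transform. Exchanging the descendants of pairs of ancestors makes this estimator very small at high frequencies. The smoothing comes from genetic drift, so mutation need not have a density. The exceptional parts are sampled by a subcritical recursion.

Later work on Wright–Fisher simulation treats coupled loci (García-Pareja, Hult and Koski, 2021), absorbing boundaries (Sant et al., 2023) and multi-allelic selection (Sant, Jenkins and Ruggiero, 2026), in each case with parent-independent mutation. Devroye and James (2011) simulate means of a Dirichlet process, which is the reversible equilibrium case of our problem. Fearnhead (2001) simulates finite samples of individuals under selection, but a finite sample does not determine $Y$.

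The closest general results are those of Blanchet and Zhang (2020) and, with finite expected cost, Blanchet, Jin and Liu (2026). They concern elliptic diffusions in finite dimension. Like them, we feed unbiased density estimators to Bernoulli factories. The use of a change of measure to decide events about an infinite future goes back to Ensor and Glynn (2000) and Blanchet and Sigman (2011).

Section 2 constructs the genealogy, and Section 3 gives the neutral algorithm. Section 4 studies its cost and the need for our hypotheses. Section 5 adds selection, Section 6 discusses limitations, and Section 7 contains the proofs.

## 2. Simulating the genealogy

We count one unit of cost for a draw from $\mu$ or $P_s(x,\cdot)$, a uniform variate, an arithmetic operation or comparison, and an evaluation of $f$, an elementary function, or a gamma or polygamma function. In Sections 2 and 3 and their proofs, the constants $c,C>0$ depend only on $d$ and $\kappa$.

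### 2.1. A construction from the root

A sample from $X_t$ has the following description (Dawson and Hochberg, 1982; Donnelly and Kurtz, 1996). Run Kingman's coalescent back for time $t$, give the surviving lineages independent types from $\mu$, and run mutation forward along the branches. If $\mu$ is invariant for $(P_s)$ we also allow $t=\infty$, which gives a stationary law of (1).

We use the interval construction of Kingman (1982). Let $e_2,e_3,\dots$ be independent standard exponential variables, and put
$$
\lambda_k=\binom k2,\qquad T_n=\sum_{k>n}e_k/\lambda_k,\qquad A_\infty(s)=\min\{n\ge 1:T_n\le s\}.
$$
We call $(T_n)$ the *clock*. Let $U_1,U_2,\dots$ be independent and uniform on $[0,1)$. The lineages at *level* $n$ are the $n$ left-closed intervals cut by $U_1,\dots,U_{n-1}$. At time $t-T_n$, the interval containing $U_n$ splits.

Give the $m=A_\infty(t)$ initial lineages independent types from $\mu$, and run mutation along the tree. For $n\ge m$, the *configuration* $\xi^n\in E^n$ lists the types at time $t-T_n$, just before the split. Given the clock, $(\xi^n)$ is a Markov chain: duplicate a uniformly chosen entry, then move all $n+1$ entries independently by $P_{T_n-T_{n+1}}$. Given the chain up to level $n$, the interval lengths are Dirichlet$(1,\dots,1)$.

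Let $F_n(v)$ be the value of $f$ on the level-$n$ lineage containing $v$. By (M), $F_n$ converges in $L^2(\mathbb P\otimes dv)$ to a limit $F$. Independent uniform points have a Kingman genealogy, so their $F$-values have the law of the $f$-values of a sample from $X_t$. We may therefore identify $X_t\circ f^{-1}$ with the law of $F$ under Lebesgue measure. In particular, $Y=\int_0^1F(v)\,dv$.

Replacing the Dirichlet lengths by $1/n$ changes a bounded average by $O(n^{-1/2})$ in $L^2$. Hence the empirical mean $M_n$ and covariance $\Sigma_n$ of $f$ over $\xi^n$ converge in probability to $Y$ and $\operatorname{Cov}_{X_t}(f)$.

Given $\xi^N$, we can simulate a sample from $X_t$ as follows. Draw the interval lengths and the uniform sample points. Two neighbouring points in the same interval separate at time $t-T_L$, where $U_L$ is the first point to fall between them. Find these indices by successive geometric waiting times, without generating the other $U$'s. Then run mutation along the resulting finite forest.

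### 2.2. Simulating the clock

The indices $L$ have infinite mean, so we must reach $T_L$ without generating its predecessors. Set
$$
\Xi=1+|\log T_1|+\sup_k kT_k+\sup_k\frac{|\log(T_k-T_{k+1})|}{\log(k+1)} .
$$

**Proposition 1.** *All moments of $\Xi$ are finite. A single realization of the clock can be revealed exactly, in any adaptively chosen order. The expected cost of doing so is at most the expected total charge, when a request for $T_L$ is charged $C\,\Xi\log(L+1)$.*

We use one clock throughout a run of the algorithm. In Section 3, up to the statement of Theorem 1, all probabilities and expected costs are conditional on it.

## 3. Simulating the neutral Fleming–Viot process

### 3.1. A decomposition of the transition function

Put $\alpha=1/(2d+8)$ and $D=2d^2+4d$. Choose $R\ge17$ so large that
$$
q_j:=4De^{-R2^{j/3}}\quad\text{satisfies}\quad\sum_{j\ge1}2^{6j}q_j\le\tfrac14 . \tag{2}
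$$
Let $n_0\ge R^2$ be large enough, in terms of $d$ and $\kappa$, for the estimates of Section 7. Call a power of two $n$ a *good level* if
$$
n\ge n_0\vee m,\qquad T_n\le4/n,\qquad \Sigma_n\ge n^{-\alpha}I .
$$
Fix a good level $n$ and condition on $\xi^n$. With a Cholesky factorization $\Sigma_n=SS^\top$, define
$$
g=S^{-1}(f-M_n),\qquad z(y)=\sqrt n\,S^{-1}(y-M_n),\qquad Z=z(Y),\qquad b=2n^{\alpha/2}.
$$
Then $|g|\le b$, and $g$ has mean zero and covariance $I$ over $\xi^n$.

Write $n_j=2^jn$. *Epoch* $j\ge1$ is the passage from level $n_{j-1}$ to level $n_j$. We break each transition $l\to l+1$ into elementary steps: one duplication, followed by $l+1$ mutation moves. Write $\bar h$ for the average of $h$ over the current entries.

A *test* in epoch $j$ is a triple $(h,\theta,K)$. Its statistic $W$ starts the epoch at 1. At each elementary step it is multiplied by $\exp(\theta\,\Delta\bar h-\delta)$, where
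$$
\delta=\frac{\theta^2\,\overline{h^2}}{(l+1)^2}\ \text{ for a duplication},\qquad 
\delta=\frac{5\kappa\theta b^2(T_l-T_{l+1})}{l+1}\ \text{ for a mutation move}. \tag{3}
$$
Here $\overline{h^2}$ is computed before the step. As soon as $W\ge K$, the test *fires* and $W$ is frozen. Each epoch has the following $D$ tests, where $1\le a,a'\le d$.

| | $h$ | $\theta$ | $\log K$ |
|---|---|---|---|
| coarse | $\pm g_a,\ \pm g_ag_{a'}$ | $n^{3/4}2^{2j/3}$ | $n^{1/2}2^{j/3}$ |
| fine | $\pm g_a$ | $n^{1/2}2^{2j/3}$ | $R\,2^{j/3}$ |

Let $\sigma$ be the first epoch in which a coarse test fires. Let $\tau\le\sigma$ be the first in which any test fires. Put $Q=[-5R,5R]^d$. We will see that $Z\in Q$ on $\{\tau=\infty\}$, and therefore
$$
\mathbb P(Z\in dz)=1_Q\,\mathbb P(Z\in dz,\sigma=\infty)+1_Q\,\mathbb P(Z\in dz,\sigma<\infty)+1_{Q^c}\,\mathbb P(Z\in dz,\tau<\infty). \tag{4}
$$

### 3.2. Simulating the exceptional parts

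To *simulate a sub-probability law* means to return an outcome according to that law, and otherwise to report failure. We use the linear Bernoulli factory of Huber (2016). Given $\Lambda>1$, $\epsilon\in(0,1)$ and a coin of unknown bias $p$ with $\Lambda p\le1-\epsilon$, it produces a coin of bias $\Lambda p$ from $O(\Lambda/\epsilon)$ flips on average.

**Lemma 1.** *Let an experiment with law $\mathbf P$ consist of $\ell\ge2$ steps, each of which can be repeated independently given the preceding ones. Suppose step $i$ yields a computable factor $w_i\in[0,3]$ with conditional mean at most 1. Then the sub-probability law $\frac14\big(\prod_iw_i\big)\mathbf P$ can be simulated with $O(\ell)$ repetitions of each step on average.*

Put $p_j=4D\exp(-n^{1/2}2^{j/3})\le q_j$.

**Proposition 2.**

(i) *On $\{\sigma>j\}$, the covariance of $g$ over $\xi^{n_j}$ is at least $I/2$. On $\{\tau=\infty\}$, $Z\in Q$ almost surely.*

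(ii) *The sub-probability laws $p_j^{-1}\mathbb P(\sigma=j,\ \xi^{n_j}\in\cdot\,)$ and $q_j^{-1}\mathbb P(\tau=j,\ \xi^{n_j}\in\cdot\,)$ can be simulated at expected cost at most $C\Xi n_j^4$.*

We can now simulate $\sigma$, together with $\xi^{n_\sigma}$ when $\sigma<\infty$. Select $j$ with probability $p_j$ and apply (ii). Declare $\sigma=\infty$ if no $j$ is selected or if the routine fails. The same works for $\tau$. By (2), each costs at most $C\Xi n^4$ on average.

### 3.3. Simulating the smooth part

The main estimate is the following.

**Lemma 2.** *Let $N=n_j$ with $j\ge0$, and let $|\omega|\le2^jn^\alpha$.*

(i) *There is an unbiased estimator of $\mathbb E[e^{i\omega\cdot Z}\mid\xi^N]$ with modulus at most 3.*

(ii) *Suppose also that $|\omega|>2^{j-1}n^\alpha$ and that the covariance of $g$ over $\xi^N$ is at least $I/2$. Then there is one with modulus at most $C\sqrt N\exp(-c2^jn^\alpha)$.*

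*Each has expected cost at most $C\Xi N^5$.*

These bounds hold for every realization of the estimators. This allows Fourier inversion to be combined with a Bernoulli factory.

**Proposition 3.** *The measure $\mathbb P(Z\in dz,\sigma=\infty)$ has a continuous density $\rho$, and $c\le\rho\le\frac12$ on $Q$. For each $z\in Q$, an event of probability $\rho(z)$ can be simulated at expected cost at most $C\Xi n^6$.*

### 3.4. The algorithm

Algorithm 1 has one branch for each term of (4). To start it, find $m$ and run the chain to the first power of two that is at least $m$.

> **Algorithm 1.** SAMPLE$(\xi^n)$: simulating $Y$ given a configuration.
>
> 1. While level $n$ is not good, run the chain to level $2n$ and set $n\leftarrow2n$.
> 2. Until a value is returned, attempt one of the following, chosen with probabilities proportional to $|Q|,1,1$.
>    - (a) Draw $u$ uniformly from $Q$. With probability $\rho(u)$, return $M_n+Su/\sqrt n$.
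>    - (b) Simulate $\sigma$. If it is finite, set $y\leftarrow$ SAMPLE$(\xi^{n_\sigma})$ and return $y$ if $z(y)\in Q$.
>    - (c) Simulate $\tau$. If it is finite, set $y\leftarrow$ SAMPLE$(\xi^{n_\tau})$ and return $y$ if $z(y)\notin Q$.

**Theorem 1.** *Assume (M). Let $0<t<\infty$, or let $t=\infty$ with $\mu$ invariant. If $\gamma>0$ almost surely, then Algorithm 1 halts almost surely and its output has the law of $\langle f,X_t\rangle$.*

## 4. Performance of the algorithm

**Theorem 2.** *In the setting of Theorem 1, if $\mathbb E\gamma^{-16(d+4)}<\infty$, then the expected total cost of Algorithm 1 is finite.*

The algorithm does not need to know the value of this moment.

### 4.1. Examples

The moment condition holds whenever mutation moves $f$ away from every hyperplane quickly enough.

**(S)** There are $\delta,\beta>0$ such that $P_s\big(x,\{|v\cdot f-u|\ge\delta s^\beta\}\big)\ge\delta$ for all $x\in E$, unit vectors $v$, real $u$, and $0<s\le\delta$.

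**Proposition 4.**

(i) *Under (M) and (S), all negative moments of $\gamma$ are finite.*

(ii) *Let mutation be Brownian motion or an isotropic stable process, on $\mathbb R^k$ or on a flat torus. Let the coordinates of $f$ be the pairs $\cos(\omega_a\cdot x),\sin(\omega_a\cdot x)$, divided by $\sqrt d$, for finitely many nonzero frequencies that are distinct up to sign. Then (M) and (S) hold.*

(iii) *Let there be $d+1$ alleles, with all mutation rates between distinct alleles positive, and let $f$ list the indicators of $d$ of them. Then (M) holds and $\gamma>0$ almost surely.*

### 4.2. The need for nondegeneracy

Call an algorithm *black-box* if it knows $E,f,t,\kappa$ and learns about $\mu$ and $(P_s)$ only by sampling. Algorithm 1 is of this kind.

**Proposition 5.**

(i) *Even for $E=\{0,1\}$, no black-box algorithm halts almost surely with the correct law for every model satisfying (M).*

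(ii) *Let $0<\theta<1$. There is a model satisfying (M), with $\mathbb E\gamma^{-q}<\infty$ for all $q<\theta$, that has the following property. Any black-box algorithm that is correct under the hypotheses of Theorem 1 makes an infinite expected number of draws on this model.*

Thus Theorem 2 needs some hypothesis beyond $\gamma>0$, and its exponent cannot be replaced by any number below 1.

## 5. Simulating the nonneutral Fleming–Viot process

Let $H$ be a polynomial on $\mathbb R^d$. Give type $x$ the fitness $\nabla H(\langle f,\nu\rangle)\cdot f(x)$ in a population $\nu$. Linear $H$ gives genic selection, and quadratic $H$ gives diploid selection of finite rank.

Suppose that $f$ lies in the extended domain of $\mathcal A$, and that $\mathcal Af$ has a known bound and can be evaluated at unit cost. By the Girsanov formula of Dawson (1978), see also Ethier and Kurtz (1993), the path law on $[0,t]$ has density
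$$
\exp\Big\{H(Y)-H(\langle f,\mu\rangle)-\int_0^t\phi(X_u)\,du\Big\} \tag{5}
$$
with respect to the neutral law. Here
$$
\phi(\nu)=\nabla H\cdot\langle\mathcal Af,\nu\rangle+\tfrac12\operatorname{tr}\big[(\nabla^2H+\nabla H\nabla H^\top)\operatorname{Cov}_\nu(f)\big],
$$
with derivatives evaluated at $\langle f,\nu\rangle$. The density is bounded above and away from zero, so our hypotheses on $\gamma$ are the same under both laws.

**Theorem 3.** *Under (M) and the assumptions of this section, for $t<\infty$, the nonneutral law of $\langle f,X_t\rangle$ can be simulated exactly if $\gamma>0$ almost surely. The expected cost is finite if $\mathbb E\gamma^{-16(d+4)}<\infty$.*

Following Beskos and Roberts (2005) and Jenkins and Spanò (2017), we replace the integral in (5) by inspections at Poisson times. Restarting the simulation at the last inspection would be expensive when that inspection is close to $t$. We instead graft the inspected individuals onto the genealogy of Section 2.

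## 6. Discussion

Under the hypotheses above, exact simulation needs neither reversibility nor an expansion of the transition function. The results concern existence and complexity. The constant $n_0$ given by our estimates is very large, and we have not implemented the algorithm.

Several questions remain. Our output is a vector at a single time, so joint laws at several times and bridges need a further argument. Frequencies of sets under Brownian mutation are not covered, since indicators fail (M). The exponent in Theorem 2 is not optimized. Finally, Proposition 5 does not restrict algorithms that are given the mutation rates explicitly.

## 7. Proofs

Since $\mathbb ET_n=2/n$ and $\sum_{k>n}\lambda_k^{-2}=O(n^{-3})$, Chernoff's bound gives
$$
\mathbb P(T_n\le1/n)\le e^{-cn},\qquad \mathbb P(T_n\ge u/n)\le e^{-cnu}\quad(u\ge4). \tag{6}
$$
In estimates at a good level, $o(\cdot)$ refers to $n\to\infty$, uniformly over good configurations and clocks.

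**Proof of Proposition 1.** The moments of $\Xi$ follow from (6) and from $\mathbb P(|\log e_k|>u\log k)\le2k^{-u}$.

Sums of independent exponential variables have log-concave densities. A log-concave density $p$ with mean 0 and variance 1 satisfies
$$
p\le1,\qquad p(x)\le Ce^{-c|x|},\qquad p(x)\ge c\ \text{ for }|x|\le1/9 \tag{7}
$$
(Lovász and Vempala, 2007, Section 5).

*Regular blocks.* Consider a sum of independent exponential variables with positive rates $\lambda_k+\theta$, where $k$ runs over a finite or infinite interval. Call this block *regular* if it has at least four terms and successive rates have ratio at most 3. Its characteristic function, mean and variance are computable at bounded cost from
$$
\prod_{k>a}\Big(1+\frac w{\lambda_k}\Big)=\frac{\Gamma(a)\Gamma(a+1)}{\Gamma(a+\frac12+\nu)\Gamma(a+\frac12-\nu)},\qquad\nu^2=\tfrac14-2w .
$$
Standardize the sum, and let $p$ and $\hat p$ be its density and characteristic function. Then $|\hat p(\omega)|=\prod_i(1+v_i\omega^2)^{-1/2}$, where the $v_i$ decrease and sum to 1. If $v_1\le1/4$, concavity of the logarithm gives $|\hat p(\omega)|\le(1+\omega^2/4)^{-2}$. Otherwise $v_4\ge9^{-3}/4$. In both cases $|\hat p(\omega)|\le C|\omega|^{-4}$.

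Poisson summation gives
$$
\frac h{2\pi}\sum_{r\in\mathbb Z}\hat p(rh)e^{-irhx}=\sum_{k\in\mathbb Z}p(x+2\pi k/h).
$$
Take $h=J^{-1/3}$ and keep the terms $|r|\le J$. By (7), this approximates $p(x)$ to within $CJ^{-2}$ for $|x|\le J^{1/3}$. For larger $|x|$, the approximation 0 is as accurate.

Now use the series method (Devroye, 1986), doubling $J$ until a decision is reached. An event of probability $p(x)$ is undecided at stage $J$ with probability $O(J^{-2})$. A rejection trial for $p$ with envelope $Ce^{-c|x|}$ is undecided with probability $O(J^{-2}\log J)$. Both therefore have bounded expected cost. In particular we can simulate $T_1$, which we reveal first.

*Conditional sampling.* Let $a<L<a'\le\infty$ be the nearest revealed indices, with $T_\infty=0$. They can be found in $O(\log L)$ operations using a binary trie. We must simulate the sum over $(a,L]$, given that the sum over $(a,a']$ equals $x=T_a-T_{a'}$. This conditional law is unchanged if a constant $\theta>-\lambda_{a+1}$ is added to every rate.

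Put $u=\log(\lambda_{a+1}+\theta)$. Let $M(u)$ and $s(u)$ be the mean and standard deviation of the whole sum. Since $\lambda_{a+1+i}-\lambda_{a+1}\ge i^2/2$,
$$
e^{-u}\le M\le e^{-u}+Ce^{-u/2},\qquad -M'/s=e^us\le C(1+e^{u/4}),\qquad|(\log s)'|\le1 .
$$
The root of $M(u)=x$ thus satisfies $|u|\le C+2|\log x|$. Bisection finds a value with $|M-x|\le s/9$ in $O(1+|\log x|)$ steps.

Split the indices into $\{a+1\}$, $(a+1,L]$ and $(L,a']$. Split any piece with fewer than four terms into singletons. There are at most seven pieces. Each is a singleton or is regular, because for $k\ge a+2$,
$$
\frac{\lambda_{k+1}+\theta}{\lambda_k+\theta}\le1+\frac k{\lambda_k-\lambda_{a+1}}\le3 .
$$
Let $s_*\ge s/\sqrt7$ be the largest standard deviation of a piece. Simulate the sums over all the other pieces. Accept with probability $s_*$ times the density of the remaining piece at the value that makes the total $x$.

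This gives the required conditional law. The acceptance probability is $s_*$ times the density of the whole sum at $x$, which is at least $c$ by (7). So the expected cost of the request, given all that precedes it, is $O(\log L+1+|\log x|)$. Finally, $T_L-T_{L+1}\le x\le T_1$. ∎

**Proof of Lemma 1.** Let $\bar w_i$ be the conditional mean of $w_i$. One repetition of step $i$ gives a coin of bias $\bar w_i/3$. Huber's factory turns this into a coin of bias $(1-1/\ell)\bar w_i$ using $O(\ell)$ repetitions on average.

On tails, fail. On heads, repeat the step until an outcome is accepted, accepting with probability $w_i/3$. Averaged over the coin, this takes at most three further repetitions. The resulting law is $(1-1/\ell)^\ell(\prod_i w_i)\mathbf P$. Since $(1-1/\ell)^\ell\ge1/4$, a final thinning gives the stated constant. ∎

**Proof of Proposition 2.** By (M), every function $h$ in the table satisfies
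$$
|h|\le b^2,\qquad|P_sh-h|\le3\kappa b^2s,\qquad\int[h(y)-h(x)]^2P_s(x,dy)\le4\kappa b^4s .
$$
For large $n$ we have $2\theta b^2\le n_{j-1}$, so $u=\theta\Delta\bar h$ satisfies $|u|\le1$ at every step. For a duplication, $\mathbb Eu=0$ and $\mathbb Eu^2\le\delta$. For a mutation move, the displayed bounds give $\mathbb Eu+\mathbb Eu^2\le\delta$. As $e^u\le1+u+u^2$, each factor of $W$ is at most $e$ and has conditional mean at most 1.

(i) Suppose a test has not fired, and $\overline{h^2}\le v$ so far in the epoch. Summing (3) shows that the increase of $\bar h$ since the start of the epoch is at most
$$
\frac{\log K}\theta+\frac{\theta v}{n_{j-1}}+5\kappa b^2(T_{n_{j-1}}-T_{n_j}). \tag{8}
$$
Over all epochs, the last terms sum to at most $20\kappa b^2/n=o(n^{-1/2})$.

For coarse tests take $v=b^4$. The sum of (8) over $j$ is then $O(b^4n^{-1/4})$, which is $o(1)$ because $\alpha\le1/10$. So until a coarse test fires, $\bar g=o(1)$ and $\overline{gg^\top}=I+o(1)$ at every step. This proves the first claim.

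On $\{\tau=\infty\}$ we may therefore take $v=2$ for the fine tests. At every level,
$$
\sqrt n\,|\bar g_a|\le(R+4)\sum_{j\ge1}2^{-j/3}+o(1)\le5R .
$$
Passing to the limit in the level gives $Z\in Q$.

(ii) Run the chain through epoch $j-1$. Choose one of the $D$ tests uniformly, and run epoch $j$ by Lemma 1 with the factors of that test. There are at most $n_j^2$ steps. The resulting law has density $(4D)^{-1}\sum W$ with respect to the law of the chain, where the sum is over the final statistics of all $D$ tests.

Accept with probability $1_{\{\sigma=j\}}K/\sum W\le1$, where $K$ is the coarse threshold. The accepted law has density $1_{\{\sigma=j\}}K/(4D)=1_{\{\sigma=j\}}/p_j$. For $\tau$, use the fine threshold, which is the smaller one. ∎

**Proof of Lemma 2.** Put $\zeta=\sqrt n\,\omega$ and $\varepsilon=n^{\alpha-1/2}$. Then $|\zeta|\le\varepsilon N$ and $b\varepsilon=o(1)$. Hence
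$$
\chi(x)=\frac{N^2+i\zeta\cdot g(x)}{N^2+1}
$$
has modulus at most 1.

(i) We use a Poisson estimator (see Beskos et al., 2006). Sample a Poisson$(N^2+1)$ number of individuals from $X_t$, and return $e$ times the product of their values of $\chi$. Given the population, the mean is
$$
e\cdot\exp\{(N^2+1)\langle\chi-1,X_t\rangle\}=e^{i\omega\cdot Z}.
$$

(ii) *Pairing the ancestors.* Write $\xi^N=(x_1,\dots,x_N)$, labelled so that the numbers $y_i=\zeta\cdot g(x_i)/|\zeta|$ are increasing. Pair $i$ with $i'=i+N/2$ for $i\le N/2$. Each pair straddles a median, and the $y_i$ have variance at least $1/2$. So $\sum(y_{i'}-y_i)^2\ge N/2$.

Pairs with $y_{i'}-y_i<1/2$ contribute at most $N/8$, and every pair contributes at most $4b^2$. Thus at least $3N/(32b^2)$ pairs have $y_{i'}-y_i\ge1/2$. Discard one of these pairs, and let $i_0$ be one of its indices. Call the remaining ones *useful*. Their number $k$ is at least $N/(12b^2)$.

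*An experiment in three phases.*

1. For each index $i$ in a useful pair, draw a standard exponential variable $\ell_i$ and a count $r_i\sim\text{Poisson}((N^2+1)\ell_i/N)$.
2. Do the same for the other indices except $i_0$, and set $\ell_{i_0}=N-\sum_{i\ne i_0}\ell_i$. If $\ell_{i_0}\le0$, stop with $V=0$. Otherwise draw $r_{i_0}$ in the same way, and place $r_i$ uniform points in an interval of length $\ell_i/N$ for each $i$. Generate their genealogy. Run mutation outside the useful pairs, and let $V_0$ be the product of $\chi$ over those individuals.
3. For each useful pair $p=\{i,i'\}$, run mutation on its two trees twice: once from the ancestral types $(x_i,x_{i'})$, and once from $(x_{i'},x_i)$. Let $V_p$ be the average of the two resulting products of $\chi$.

Set
$$
V=e\,\varpi\,V_0\prod_pV_p,\qquad \varpi=N!\,e^NN^{-N}e^{-\ell_{i_0}}\le e\sqrt N .
$$
On $\{\ell_{i_0}>0\}$, the weight $\varpi$ is the density of the scaled Dirichlet law with respect to the law of the $N-1$ exponential variables. Expanding $\prod_pV_p$ gives an average over assignments of ancestors to intervals. Because the Dirichlet law is exchangeable, each term has the mean found in (i). So $V$ is unbiased.

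*Cancellation within a pair.* Without mutation, $V_p$ would equal
$$
u_p=\tfrac12\big[\chi(x_i)^{r_i}\chi(x_{i'})^{r_{i'}}+\chi(x_i)^{r_{i'}}\chi(x_{i'})^{r_i}\big].
$$
In phase 1 the counts are independent and geometric with mean $N+1/N$. With probability at least $c$ they satisfy $N\le|r_i-r_{i'}|\le2N$. Also $\arg\chi(x_i)=\arctan(|\zeta|y_i/N^2)$, so
$$
\frac{|\zeta|}{4N^2}\le\arg\chi(x_{i'})-\arg\chi(x_i)\le\frac{2b|\zeta|}{N^2}.
$$
Since $|\zeta|>\varepsilon N/2$, on that event the angle between the two terms of $u_p$ lies in $[\varepsilon/8,4b\varepsilon]\subset[0,\pi/2]$. Both terms lie in the unit disc, so $|u_p|\le\cos(\varepsilon/16)$.

Two products of numbers in the unit disc differ by at most the sum of the differences of their factors. Hence, by (M) and $T_N\le T_n$, the mean of $|V_p-u_p|$ given phases 1 and 2 is at most
$$
\eta_p=(r_i+r_{i'})\,|\zeta|\,b\sqrt{\kappa T_n}/N^2 .
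$$
Moreover $\mathbb E\eta_p\le C\varepsilon bn^{-1/2}=o(\varepsilon^2)$. Define
$$
\beta_p=\min\big\{1,\max\{\tfrac12,\,|u_p|+\eta_p\}\big\},
$$
which is computable after phase 1. For some $c_1>0$ and all large $n$,
$$
\mathbb E\beta_p\le1-c_1\varepsilon^2,\qquad\mathbb E\big[\,|V_p|\ \big|\ \text{phases 1 and 2}\big]\le\beta_p .
$$

*A bound for every realization.* Apply Lemma 1 with the following factors: $\beta_p/(1-c_1\varepsilon^2)$ for pair $p$ in phase 1, the factor 1 for phase 2, and $|V_p|/\beta_p$ for pair $p$ in phase 3. After an early stop, take the remaining factors to be 1. All factors are at most 2. Unless the experiment stops early, their product is
$$
\Pi=(1-c_1\varepsilon^2)^{-k}\prod_p|V_p| .
$$
Return $4V/\Pi$, or 0 on failure. The mean is still $\mathbb EV$. The modulus is at most $C\sqrt N(1-c_1\varepsilon^2)^k$, and $\varepsilon^2k\ge2^jn^\alpha/48$.

*Cost.* A sample of size $r$ needs $O(N+r^2)$ operations and at most $r$ clock requests, and $\mathbb Er^2=O(N^4)$. Two points at distance $\delta$ separate at an index $L$ with $\mathbb E\log(L+1)\le\log(N+1/\delta)$. Summing over pairs of points in a common interval bounds the expected charge by $C\Xi N^4$.

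Under the tilting, the useful pairs remain independent in phase 1, and each has density at most 2 with respect to its original law. These bounds therefore change only by a constant factor. Lemma 1 repeats each step $O(N)$ times on average. ∎

**Proof of Proposition 3.** Let $\mathcal S_0=\{|\omega|\le n^\alpha\}$, and let $\mathcal S_j=\{2^{j-1}n^\alpha<|\omega|\le2^jn^\alpha\}$ for $j\ge1$. For $\omega\in\mathcal S_j$, write
$$
\hat\rho(\omega):=\mathbb E[e^{i\omega\cdot Z};\sigma=\infty]=\mathbb E[e^{i\omega\cdot Z};\sigma>j]-\sum_{k>j}\mathbb E[e^{i\omega\cdot Z};\sigma=k].
$$
To estimate the first term, run $j$ epochs and return 0 if $\sigma\le j$. Otherwise use Lemma 2(i) if $j=0$, and Lemma 2(ii) if $j\ge1$. The latter applies by Proposition 2(i).

To estimate the sum, put $p_{>j}=\sum_{k>j}p_k$ and choose $k>j$ with probability $p_k/p_{>j}$. Apply Proposition 2(ii). Return $p_{>j}$ times the estimator of Lemma 2(i), or 0 on failure.

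The resulting estimator of $\hat\rho(\omega)$ has expected cost at most $C\Xi n_j^5$. Its modulus is at most
$$
B_0=6,\qquad B_j=C\sqrt{n_j}\,e^{-c2^jn^\alpha}+3p_{>j}\quad(j\ge1).
$$
In particular $|\hat\rho|\le B_j$ on $\mathcal S_j$, and
$$
\sum_{j\ge1}2^{5j}B_j|\mathcal S_j|=o(1). \tag{9}
$$
So $\hat\rho$ is integrable, and $\rho$ exists and is continuous.

*Comparison with a Gaussian.* Let $w_i$ be the interval lengths at level $n$, and let $g_i$ be the values of $g$ on $\xi^n$. Then
$$
Z=Z_0+\sqrt n\sum_i w_i\Delta_i,\qquad Z_0=\sqrt n\sum_i w_ig_i,
$$
where $\Delta_i$ is the average change of $g$ among the descendants of ancestor $i$. Given all the $U$'s, the $\Delta_i$ are independent, with $|\mathbb E\Delta_i|\le\kappa bT_n$ and $\mathbb E|\Delta_i|^2\le\kappa b^2T_n$. Since $\mathbb E\sum w_i^2\le2/n$, we get $\mathbb E|Z-Z_0|^2\le Cb^2/n$.

Write $w_i=\ell_i/\ell_+$, where the $\ell_i$ are independent standard exponential variables and their sum $\ell_+$ is independent of $w$. As $\sum g_i=0$,
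$$
Z_1:=n^{-1/2}\sum_i(\ell_i-1)g_i=(\ell_+/n)Z_0,\qquad\text{so}\qquad\mathbb E|Z_1-Z_0|^2\le d/n .
$$
The vector $Z_1$ is a sum of independent centred terms and has covariance $I$. Their third absolute moments sum to at most $Cb/\sqrt n$. Lindeberg's replacement argument gives
$$
\big|\mathbb Ee^{i\omega\cdot Z}-e^{-|\omega|^2/2}\big|\le C(1+|\omega|^3)\,b/\sqrt n .
$$
The integral of this bound over $\mathcal S_0$ is $O(n^{\alpha(d+7/2)-1/2})=o(1)$. Also $|\mathcal S_0|\,\mathbb P(\sigma<\infty)\le|\mathcal S_0|\,p_{>0}=o(1)$. Together with (9), this shows that $\rho$ is uniformly within $o(1)$ of the standard Gaussian density. Hence $c\le\rho\le\frac12$ on $Q$.

*The coin.* Let $B=(2\pi)^{-d}\sum_jB_j|\mathcal S_j|$, so that $2\le B\le C\sqrt n$. Choose $j$ with probability proportional to $B_j|\mathcal S_j|$, and choose $\omega$ uniformly in $\mathcal S_j$. Multiply the estimator of $\hat\rho(\omega)$ by $e^{-i\omega\cdot z}B/B_j$ and take the real part. The result $V$ lies in $[-B,B]$ and has mean $\rho(z)$. By (9), its expected cost is at most $C\Xi n^5$.

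An event of conditional probability $(B-V)/(2B)$ has probability $\frac12(1-\rho(z)/B)$. Double this by Huber's factory, with margin $c/B$, and take the complement to obtain $\rho(z)/B$. Then multiply by $B$, with margin $\frac12$. This uses $O(B^2)=O(n)$ copies of $V$ on average. ∎

**Proof of Theorem 1.** On $\{T_n\le4/n\le t\}$, apply the coarse tests with $f$ in place of $g$ and with $b=1$. By the maximal inequality for nonnegative supermartingales, the probability that any of them ever fires is at most $\sum_jp_j$. If none fires, (8) gives $\|\Sigma_n-\operatorname{Cov}_{X_t}(f)\|=O(n^{-1/4})=o(n^{-\alpha})$. With (6), we obtain, unconditionally and for every $q$,
$$
\mathbb P(n\text{ is not good})\le\mathbb P(\gamma\le2n^{-\alpha})+O(n^{-q}). \tag{10}
$$
This tends to zero. So almost surely the chain has infinitely many good levels.

Now condition on the clock. We use a standard argument for recursive samplers (see Huber, 2017). Suppose first that the calls at recursion depth $r$ are answered by an oracle with the correct conditional law.

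If the calls made in step 2 are answered correctly, then (4) and the Markov property show that each attempt succeeds with probability $1/(|Q|+2)$, and that its output is then correct. By Wald's identity, each of (b) and (c) is attempted once on average.

Consequently, calls can be indexed by words in the letters $\sigma$ and $\tau$. A word defines a stopping level for one run of the chain: wait for a good level, run until the epoch named by the first letter, wait for a good level, and so on. The mean measure of the inputs to calls with a given word is the law of the chain at this stopping level, restricted to the event that it is finite. In particular, step 1 always ends. Induction from depth $r$ upwards shows that the modified algorithm is correct.

By (2), a call makes at most $2\sum_jq_j\le\frac12$ further calls on average. So the oracle is consulted with probability at most $2^{-r}$. Otherwise the modified algorithm agrees with Algorithm 1. Let $r\to\infty$. ∎

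**Proof of Theorem 2.** Given the clock, let $a_k$ be the expected number of entries into step 2 at level $2^k$. Let $u_k$ be the expected number of times level $2^k$ is found not to be good, counting levels below $m$ as visited by the initial call.

Each letter of a word at least doubles the level, so fewer than $2^{k+1}$ words contribute to $u_k$. Hence
$$
u_k\le2^{k+1}\,\mathbb P(2^k\text{ is not good}\mid\text{clock}),\qquad a_k\le u_{k-1}+2\sum_{j=1}^kq_ja_{k-j},
$$
with $a_0=0$. Multiply the second inequality by $2^{6k}$, sum over a finite range of $k$, and use (2). This gives $\sum_k2^{6k}a_k\le C\sum_k2^{6k}u_k$.

By Propositions 2 and 3, step 2 at level $2^k$ has expected cost at most $C\Xi2^{6k}$, apart from its recursive calls. The same bound covers one doubling in step 1. By Hölder's inequality, the expected total cost is at most
$$
C\sum_k2^{7k}\,\mathbb E[\Xi;\ 2^k\text{ is not good}]\le C\,\|\Xi\|_{16}\sum_k2^{7k}\,\mathbb P(2^k\text{ is not good})^{15/16}.
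$$
Since $16(d+4)\alpha=8$, (10) and Markov's inequality show that the last probability is $O(2^{-8k})$. The series converges. ∎

**Proof of Proposition 4.** (i) Let $s$ be small and put $n=\lfloor1/s\rfloor$. By (6), outside an event of probability at most $e^{-cn}+n(1-\sqrt s)^{n-1}$, all intervals at time $t-s$ have lengths $w_i\le\sqrt s$.

Condition on the clock, the $U$'s and the types at time $t-s$. Fix $(v,u)$. The fractions of the intervals on which $|v\cdot F-u|\ge\delta s^\beta$ are independent, and by (S) each has mean at least $\delta$. By Hoeffding's inequality, their weighted sum exceeds $\delta/2$, except with probability at most $\exp(-\delta^2/(2\sqrt s))$.

Take a union bound over a net of mesh $\delta s^\beta/4$ in the unit vectors $v$ and in $u\in[-1,1]$. The net has $O(s^{-\beta d})$ points. It follows that $\gamma\ge\delta^3s^{2\beta}/8$, outside an event whose probability is smaller than every power of $s$.

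(ii) Characters are eigenfunctions of $(P_s)$, which gives (M). Let $\mathcal P$ be the span of 1 and the coordinates of $f$, with the Euclidean norm on coefficients. Translations are isometries of $\mathcal P$, so it suffices to check (S) at $x=0$.

The space $\mathcal P$ is finite-dimensional and consists of analytic functions. So for some $k_0$, the Taylor polynomial of degree $k_0$ at 0 determines $p\in\mathcal P$. On the unit ball, $y\mapsto p(ry)$ is then within $O(r^{k_0+1}\|p\|)$ of a polynomial of degree at most $k_0$ that has a coefficient of modulus at least $c'r^{k_0}\|p\|$. By compactness, for small $r$ we have $|p(ry)|\ge c''r^{k_0}\|p\|$ on a subset of the ball of measure at least $c''$.

Take $r=s^{1/a}$, where $a\in(0,2]$ is the index of stability. The stable density is bounded below on the unit ball, and (S) follows.

(iii) Bounded jump rates give (M). Each allele frequency has diffusion coefficient $\sqrt{x(1-x)}$ and drift at least $\frac12[\theta_1(1-x)-\theta_2x]$, for some $\theta_1,\theta_2>0$. By the comparison theorem (Ikeda and Watanabe, 1989, Chapter VI), it dominates the scalar diffusion with this drift. Started from $x$, the latter has law
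$$
\text{Beta}(\theta_1+L,\ \theta_2+M-L),\qquad L\mid M\sim\text{Binomial}(M,x), \tag{11}
$$
at time $s>0$. Here $M$ is the number of non-mutant lines of descent (Jenkins and Spanò, 2017, Section 2.1). This law has no atom at zero. So all frequencies are almost surely positive, which means that $\gamma>0$. For $t=\infty$, apply the same argument to the stationary process. ∎

**Proof of Proposition 5.** (i) Let $f(x)=x$ and $\mu=\delta_0$, and let the type flip at rate $\epsilon\in[0,1]$. For $\epsilon=0$, the algorithm returns 0 after finitely many draws. For small $\epsilon>0$, its run can be coupled to agree with this one with positive probability. But then $Y$ has no atom at 0, by (11).

(ii) Let $E=\{0,1\}\times[0,\infty)$, where the second coordinate records elapsed time. Let $f$ be the first coordinate and let $\mu=\delta_{(0,0)}$. Under $\mathbb P_0$ the type flips at rate $\theta/2$. Under $\mathbb P_\epsilon$ this rate is halved during $[t-\epsilon,t]$. All these models satisfy the hypotheses of Theorem 1. In this proof, constants may depend on $\theta$ and $t$.

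In (11), $M$ has all moments, and $sM\to2$ in probability as $s\to0$ (Griffiths, 1984). Hence $\mathbb P_0(Y\le y)\le Cy^\theta$, and similarly near 1. Since $\gamma=Y(1-Y)$, this gives the stated negative moments.

Under $\mathbb P_\epsilon$, the frequency at time $t-\epsilon$ is at most $\epsilon$ with probability at least $c\epsilon^\theta$. Given this, apply (11) to the last interval. With probability at least $c$, we have $M\in[1/\epsilon,3/\epsilon]$ and $L=0$. Therefore, for $\delta\le1$ and small $\epsilon$,
$$
\mathbb P_\epsilon(Y\le\delta\epsilon)\ge c\,\delta^{\theta/2}\epsilon^\theta,\qquad\mathbb P_0(Y\le\delta\epsilon)\le C\delta^\theta\epsilon^\theta .
$$
Fix $\delta$ so small that the first probability is at least four times the second. The squared Hellinger distance between the two laws of $Y$ is then at least $c\epsilon^\theta$, and so is their relative entropy.

A single draw from $P_s(x,\cdot)$ has relative entropy at most $C\epsilon$ between the two models, because even the whole mutation path does. By the chain rule for relative entropy, the expected number of draws under $\mathbb P_0$ is at least $c\epsilon^{\theta-1}$. Let $\epsilon\to0$. ∎

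**Proof of Theorem 3.** Constants may now depend on $H$, $\mathcal Af$ and $t$. Up to an additive constant, $\phi(\nu)=\langle\psi,\nu^{\otimes r}\rangle$ for some integer $r$ and a computable function $\psi$ with $0\le\psi\le\vartheta/2$, where $\vartheta$ is known.

At each of the $J$ points of a Poisson process of rate $\vartheta$ on $[0,t]$, sample $r$ individuals from the neutral population. Let $G\in[2^{-J},1]$ be the product of $1-\psi/\vartheta$ over these samples. Then $\mathbb E[G\mid X]$ is proportional to $\exp\{-\int_0^t\phi(X_u)du\}$.

It suffices to simulate the sub-probability law $\mathbb E[G;Y\in\cdot\,]$. Indeed, we then accept $y$ with probability $e^{H(y)-H^+}$, where $H^+$ bounds $H$ on the unit ball, and start afresh after a failure or a rejection. By (5) the output is exact, and the number of trials is geometric.

*The environment.* Trace the $rJ$ extra lineages backwards. Each pair merges at rate 1. At time $t-s$, each joins the tree of Section 2 at rate $A_\infty(s)$, on a uniformly chosen lineage. Those that reach time 0 without joining receive independent types from $\mu$. By consistency of the coalescent, this gives the correct joint law of the inspected samples and $Y$.

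Define the *environment* to consist of the clock, the Poisson times, the mergers among extra lineages, and the joining times. It does not record which lineages are joined. Given the environment, the chain $(\xi^n)$ has the same law as before.

Generate the joining times by thinning, using the rate $2^k$ for $s\in(T_{2^k},T_{2^{k-1}}]$ and the rate 1 for $s>T_1$. Find $A_\infty(s)\le1+\Xi/s$ by binary search. A lineage sampled at time $t-s$ needs at most $t+C\Xi\log(2+\Xi/s)$ candidates on average. Let $\Xi'$ be the product of $\Xi$, $2^J$ and $1+\sum_s|\log s|$, where the sum is over the inspections. Then $\Xi'$ has all moments, and the environment costs at most a constant times a fixed power of $\Xi'$.

Condition on the environment. Enlarge $\xi^N$ to record the inspected types whose lineages join the tree before time $t-T_N$, or never join it. Now consider an extra lineage that joins at a level $L>N$. In the sampling procedure of Section 2.1, we locate it by revealing a uniformly chosen one of the $L$ left endpoints at that level, and we treat this as an additional marked point. Thus $G$ can be simulated jointly with any sample. The costs increase by at most a constant times a fixed power of $\Xi'$.

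*Changes to the algorithm.* The good levels, the tests and Proposition 2 are unchanged. There are three modifications.

First, multiply the estimators of Lemma 2 by $G$, so that they estimate $\mathbb E[Ge^{i\omega\cdot Z}\mid\xi^N]$. In part (ii), choose the marked points in phase 2. At most $rJ$ useful pairs contain one. For each such pair, choose one of its two assignments by a fair coin, include its individuals in $V_0$, and omit its phase-3 factor. Then $G$ is determined in phase 2, and the estimator remains unbiased. Since $\beta_p\ge\frac12$, its bound grows by a factor of at most $2^{rJ}$.

Second, the proof of Proposition 3 now gives a continuous density $\rho^G$ for $\mathbb E[G;Z\in dz,\sigma=\infty]$, and an unbiased estimator of it bounded by $2^{rJ}B$. Moreover $2^{-J}\rho\le\rho^G\le\rho$. The same two factories therefore produce an event of probability $\rho^G(z)$, with the cost multiplied by at most $C^J$. Use this event in branch (a).

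Third, before entering step 2, simulate $G$ once and report failure with probability $1-G$. Within step 2, count a failed recursive call as an unsuccessful attempt. Put $\bar G=\mathbb E[G\mid\xi^n]$. Step 2 is entered with probability $\bar G$. By the weighted form of (4), each attempt succeeds with probability $\bar G/(|Q|+2)$. So the call simulates $\mathbb E[G;Y\in\cdot\mid\xi^n]$, and each of (b) and (c) is again attempted once on average.

The proofs of Theorems 1 and 2 now apply, with a fixed power of $\Xi'$ in place of $\Xi$. ∎
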